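# Exact Learning Rates for Coefficient Regularized Classification with Convex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** Learning rates for a regularized classifier are usually derived from its excess convex risk. We show that, for the $l_2$ coefficient regularized algorithm, this can lose a power of the sample size $m$. We bound the excess misclassification error by a $K$-functional and a sample error of higher order, and we prove matching lower bounds. If the $K$-functional is $O(\lambda)$ and the noise exponent is $q$, the least square loss gives the minimax rate $m^{-(q+1)/(q+4)}$, in place of the known $m^{-(q+1)/(2q+4)}$. Smooth losses with positive, nonconstant curvature attain this rate if and only if $q\le2$.

**Key–Words:** Coefficient regularized classification, convex loss, $K$-functional, noise condition, learning rates, lower bounds.

## 1 Introduction

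This paper determines the learning rates of $l_2$ coefficient regularized classification, and how they depend on the loss.

Let $X$ be a compact metric space, $W=\{-1,1\}$, and let $\rho$ be a distribution on $Z=X\times W$ with marginal $\rho_X$. Write $f_\rho(x)=E(w|x)$. The misclassification error $\Re(f)=Prob\{f(x)\ne w\}$ is smallest for the Bayes rule $f_c=sgn(f_\rho)$.

Fix a measurable kernel $K$ on $X\times X$ with $|K|\le k$, and points $\overline Y=(y_1,\dots,y_m)$ in $X$. Put $f_\alpha=\sum_j\alpha_jK(\cdot,y_j)$. Given independent samples $z=\{(x_i,w_i)\}_{i=1}^m$ from $\rho$, the algorithm is

$$f_z=f_{\alpha_z},\qquad \alpha_z=\arg\min_{\alpha\in R^m}\Big[\frac1m\sum_{i=1}^mV(w_if_\alpha(x_i))+\lambda m\|\alpha\|^2\Big].\tag{1}$$

**Definition 1** (see [12]). *A convex $V:R\to[0,\infty)$ is a normalized loss if $V'(0)<0$ and its smallest zero is $1$.*

Let $\mathcal E(f)=\int V(wf(x))d\rho$. This risk has a minimizer $f^*$ with $|f^*|\le1$, obtained by minimizing at each $x$. The $K$-functional is

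$$D(\lambda)=K_V^{(\overline Y)}(f^*,\lambda)=\min_\alpha\big[\mathcal E(f_\alpha)-\mathcal E(f^*)+\lambda m\|\alpha\|^2\big].\tag{2}$$

Sheng and Xiang [12, Theorem 1.1] consider normalized losses for which $V''(0)$ exists. Their bound, with confidence $1-\delta$, is

$$\Re(sgn(f_z))-\Re(f_c)\le C_V\Big[\frac{4k^2(4\log\frac2\delta+\sqrt m)\log\frac2\delta}{\lambda m}\Lambda^2+D(\lambda)\Big]^{1/2},\tag{3}$$

where $\Lambda$ is the supremum of $|V'(t)|$ over $|t|\le k\sqrt{V(0)/\lambda}$.

Sharper known bounds involve two further notions. The first is the noise condition (see [1])

$$\rho_X\{0<|f_\rho|\le t\}\le c_qt^q,\qquad t>0.\tag{4}$$

Every distribution satisfies it with $q=0$. The second is the effective dimension $\mathcal N(\lambda)\le k^2/\lambda$, defined by

$$\Phi(x)=m^{-1/2}(K(x,y_j))_{j=1}^m,\qquad \Sigma=\int\Phi\Phi^\top d\rho_X,\qquad \mathcal N(\lambda)=\mathrm{tr}\,\Sigma(\Sigma+\lambda I)^{-1}.$$

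For Lipschitz losses, the excess convex risk has a sample error of order $1/(\lambda m)$ (see [7, 14]). Under curvature assumptions the order is $\mathcal N(\lambda)/m$ (see [4, 9, 15, 16]). With the comparison inequality of [2], these results give bounds of the form

$$\Re(sgn(f_z))-\Re(f_c)\lesssim\big[D(\lambda)+\mathcal N(\lambda)/m\big]^{\frac{q+1}{q+2}}.\tag{5}$$

To our knowledge, (5) is the best earlier bound for smooth losses in terms of $D$, $\mathcal N$ and $q$. The faster rates for kernel methods in [3, 8] rest on uniform approximation of the target, which the decay of $D(\lambda)$ does not provide. We improve (5) for the following losses.

**Definition 2.** *Let $0<b\le1$ and $0<\gamma\le1$. A normalized loss is $(b,\gamma)$-regular if $V''$ is positive and Hölder continuous of order $\gamma$ on a neighbourhood of $[-b,b]$, and $V(t+h)/(1+V(t))$ is bounded for $t\in R$, $|h|\le1$. It is $b$-quadratic if, in addition, $V''$ is constant on such a neighbourhood.*

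The losses $(1-t)^2$, $\log\cosh(1-t)$ and $e^{1-t}+t-2$ are $(1,1)$-regular. The soft margin losses $(1-t)_+^r$, $r>1$, are $(b,1)$-regular for every $b<1$.

We use the notation

$$\tau=\log\frac{20}\delta,\qquad \varepsilon=\frac{k^2\tau}{\lambda m},\qquad \omega=\frac{\tau(1+\mathcal N(\lambda))}m,$$

$$M=\max_{|t|\le k\sqrt{D(\lambda)/\lambda}}V(t),\qquad \Psi(t)=\int f_\rho^2\,e^{-f_\rho^2/t}d\rho_X.$$

Positive constants $c,C$ may change from line to line. In Theorem 1.1 they depend only on $V,b,\gamma,q,c_q$.

**Theorem 1.1.** *Let $m\ge3$, $\lambda>0$, $0<\delta<1$, and let $\rho$ satisfy (4) with some $q\ge0$.*

*(i) If $V$ is normalized and $V''(0)$ exists, then with confidence $1-\delta$,*

$$\Re(sgn(f_z))-\Re(f_c)\le C\Big[D(\lambda)+\frac{\tau M}m+\varepsilon\Big]^{\frac{q+1}{q+2}}.\tag{6}$$

*(ii) If $V$ is $(b,\gamma)$-regular, $|f^*|\le b$ and $\lambda m\ge Ck^2(\log^3m+\tau)$, then with confidence $1-\delta$,*

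$$\Re(sgn(f_z))-\Re(f_c)\le C\Big[D(\lambda)+\frac{\tau M}m+\varepsilon^\gamma\omega+\min\{\omega,\Psi(C\varepsilon)\}\Big]^{\frac{q+1}{q+2}}.\tag{7}$$

*Here $\Psi(t)\le Ct^{1+q/2}$. If $V$ is $b$-quadratic, the term $\varepsilon^\gamma\omega$ can be omitted.*

Part (i) uses known methods, and is included to cover all the losses in (3). For $\lambda\le k^2$ it implies (3) up to a constant. Indeed, $D(\lambda)\le V(0)$ gives $M\le V(0)+\Lambda k\sqrt{D(\lambda)/\lambda}$, so that $\tau M/m\le V(0)\varepsilon+D(\lambda)+\Lambda^2\varepsilon\tau/m$.

Part (ii) is the main result. It gains the factor $\varepsilon^\gamma$ on the sample error in (5), at the price of the term $\Psi(C\varepsilon)$. By dominated convergence, this term is $o(\varepsilon)$ for every fixed $\rho$. When $b=1$, the condition $|f^*|\le b$ is no restriction.

To state rates, fix $\beta,p\in(0,1]$ with $\beta+p>1$, and a constant $c_*$. Let $\mathcal P_m$ be the class of problems $(X,K,\overline Y,\rho)$ such that $k^2\le c_*$, $|f^*|\le b$, (4) holds with $c_q=c_*$, and

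$$D(\lambda)\le c_*\lambda^\beta,\qquad \mathcal N(\lambda)\le c_*\lambda^{-p}\qquad(0<\lambda\le1).\tag{8}$$

For $p=1$ the last condition is automatic. Put

$$s(\gamma)=\frac{1+\gamma}{\beta+p+\gamma},\quad \bar s=\frac{q+2}{q+2+2\beta},\quad s^*=\max\{s(0),\bar s\},\quad \Delta_m(s)=m^{-s\beta\frac{q+1}{q+2}}.$$

The function $s(\gamma)$ is strictly increasing, and $s(\gamma),s^*<1$. The rate given by (5) is $\Delta_m(s(0))$.

**Theorem 1.2.** *Let $V$ be $(b,\gamma)$-regular, and suppose that $\beta=1$ or $V(t)=O(t^2)$ as $|t|\to\infty$. Let $s=s^*$ if $V$ is $b$-quadratic, and $s=\min\{s^*,s(\gamma)\}$ otherwise. Take $\lambda=m^{-s}$. For each $\delta$ and all large $m$, every problem in $\mathcal P_m$ satisfies, with confidence $1-\delta$,*

$$\Re(sgn(f_z))-\Re(f_c)\le C\tau^{q+1}\Delta_m(s),$$

*where $C$ depends only on $V$ and the parameters of the class.*

This improves (5) by a power of $m$ whenever $(q+2)(\beta+p-1)>2\beta$. For $p=1$, that means every $q>0$. The next theorem shows that the rates are exact.

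**Theorem 1.3.** *Fix $V,b,\beta,p,q$ and let $c_*$ be large enough. There is $c>0$ such that the following hold for all large $m$.*

*(i) Suppose $V$ is normalized and $V''$ is positive and continuous on $(-b,b)$. For every learning algorithm there is a problem in $\mathcal P_m$ on which its excess misclassification error is at least $c\Delta_m(s^*)$ with probability at least $c$.*

*(ii) Suppose one of the following holds.*

- *(a) $\gamma=1$, $V$ is $(b,1)$-regular and of class $C^3$ on $(-b,b)$, and $V''$ is not constant there.*
- *(b) $0<\gamma<1$, $b=1$, $V(1)=V'(1)=0$ and $V''(t)=2+\min\{(\frac12-t)_+^\gamma,2\}$.*
- *(c) $\gamma=0$, $b=1$ and $V(t)=(1-t)_+^2$.*

*Then for every $0<\lambda\le1$ there is a problem in $\mathcal P_m$ on which, with probability at least $c$,*

$$\Re(sgn(f_z))-\Re(f_c)\ge c\,\Delta_m(\min\{s^*,s(\gamma)\}).$$

These are worst case bounds for a parameter $\lambda$ fixed in advance. The kernels in the examples are symmetric, but need not be positive semi-definite. Case (c) shows that the rate from (6) cannot be improved for all normalized losses, so some condition like Definition 2 is needed.

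For $\beta=p=b=1$, the exact rates are as follows.

| Loss | Exponent of $1/m$ | Limit as $q\to\infty$ |
|---|---|---|
| $(1-t)_+^2$ | $\frac{q+1}{2(q+2)}$, as in (5) | $1/2$ |
| any loss in case (a) | $\min\{\frac{q+1}{q+4},\frac{2(q+1)}{3(q+2)}\}$ | $2/3$ |
| $(1-t)^2$ | $\frac{q+1}{q+4}$ (minimax) | $1$ |

Two further consequences are given in Corollaries 4.1 and 4.2.

## 2 The Sample Error

For a function $f$, put $X_f=\{sgn(f)\ne f_c\}$ and $Q(f)=\int_{X_f}f_\rho^2d\rho_X$. The excess misclassification error equals $\int_{X_f}|f_\rho|d\rho_X$. By (4) it is at most $c_qt^{q+1}+Q(f)/t$ for every $t>0$. Hence

$$\Re(sgn(f))-\Re(f_c)\le(1+c_q)Q(f)^{\frac{q+1}{q+2}}.\tag{9}$$

To bound $Q(f_z)$, we split $f_z$ into a term that is small at each point and a term that is close to $f^*$ in the mean. The use of pointwise tail bounds with (4) is due to Audibert and Tsybakov [1]. The first term is a version of the linear term in a Bahadur representation (see e.g. [11]).

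Put $\theta=\sqrt m\,\alpha$ and $F_\theta=\langle\theta,\Phi\rangle=f_\alpha$. Then $\|\Phi\|\le k$, and (1) minimizes

$$J(\theta)=E_mV(wF_\theta(x))+\lambda\|\theta\|^2,$$

where $E_m$ is the sample mean. Let $\theta_z$ minimize $J$, let $\theta_\lambda$ attain (2), and write $f_\lambda=F_{\theta_\lambda}$ and $D=D(\lambda)$. Then $\lambda\|\theta_\lambda\|^2\le D$, so $V(\pm f_\lambda)\le M$.

For a regular loss, fix $0<\varrho\le1$ such that $V''$ is positive on $[-b-2\varrho,b+2\varrho]$, with Hölder constant $L$ there. In the $b$-quadratic case we take $L=0$.

**Theorem 2.1.** *Under the conditions of Theorem 1.1(ii), we can write $f_z=g_z+h_z$, where*

$$Prob\{|g_z(x)|\ge t\}\le2e^{-c\tau t^2/\varepsilon},\qquad x\in X,\ t>0.\tag{10}$$

*Moreover, put $\Gamma=D+\tau M/m+L^2\varepsilon^\gamma\omega$. With confidence $1-10e^{-\tau}$,*

$$\int\min\{g_z^2,1\}d\rho_X\le C\omega,\qquad \int\min\{(h_z-f^*)^2,1\}d\rho_X\le C\Gamma.\tag{11}$$

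For general losses we use the projection $\pi$ of $R$ onto $[-1,1]$, as in [5, 15], together with localization, as in [14].

**Theorem 2.2.** *For every normalized loss, with confidence $1-3e^{-\tau}$,*

$$\mathcal E(\pi f_z)-\mathcal E(f^*)\le5D+\tau M/m+C\varepsilon.\tag{12}$$

The proofs require four lemmas.

**Lemma 2.1.** *If $0\le Y\le B$ is a fixed function on $Z$, then $E_mY\le2EY+B\tau/m$ with confidence $1-e^{-\tau}$.*

**Proof.** We have $Ee^{Y/B}\le1+2EY/B$. Apply Markov's inequality to $e^{mE_mY/B}$. ∎

**Lemma 2.2.** *Let $(\xi_j,\zeta_j)$ be independent pairs of centered variables bounded by $1$, and let $v_j,v_{ij}$ be vectors in a Hilbert space. Then*

$$Prob\Big\{\Big\|\sum_j\xi_jv_j\Big\|\ge t\Big\}\le2\exp\Big(-\frac{t^2}{2\sum\|v_j\|^2}\Big),$$

*and for $r\ge2$,*

$$\Big\|\sum_j\xi_jv_j\Big\|_{L^r}^2\le Cr\sum_j\|v_j\|^2,\qquad \Big\|\sum_{i\ne j}\zeta_i\xi_jv_{ij}\Big\|_{L^r}^2\le Cr^2\sum_{i\ne j}\|v_{ij}\|^2.$$

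**Proof.** The tail bound is [10, Theorem 3.5], and integrating it gives the second bound.

The third follows by the usual decoupling argument. The sum over $i\ne j$ is four times the average, over all index sets $I$, of the sum over $i\in I$, $j\notin I$. Fix $I$, condition on the variables outside $I$, and apply the second bound. What remains is the norm of $\sum_{j\notin I}\xi_j(v_{ij})_{i\in I}$ in a product Hilbert space. Apply the second bound again. ∎

**Lemma 2.3** (see [13, Theorem 1]). *Let $0\le\phi(t,y)\le1$ have a $2$-Lipschitz derivative in $t$. Let $\mathcal F$ have Rademacher complexity at most $R_m$ on every sample of size $m$. With confidence $1-e^{-\tau}$, all $f\in\mathcal F$ satisfy*

$$E\phi(f(x),y)\le2E_m\phi(f(x),y)+C(R_m^2\log^3m+\tau/m).$$

**Lemma 2.4.** *Let $V$ be $(b,\gamma)$-regular and $B_t(d)=V(t+d)-V(t)-V'(t)d$. For $|t|\le b$, $|t'-t|\le\varrho$ and $d\in R$,*

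$$c\min\{d^2,|d|\}\le B_{t'}(d)\le CB_t(d).$$

**Proof.** For $|d|\le\varrho$, both $B_t(d)$ and $B_{t'}(d)$ are comparable to $d^2$. For $|d|>\varrho$, convexity makes both at least $c|d|$. In that range, Definition 2 gives

$$B_{t'}(d)\le C(1+V(t+d)+|d|)\le C(1+|d|+B_t(d))\le CB_t(d).\qquad∎$$

**Proof of (10).** Write $\Phi_i=\Phi(x_i)$, $f_i^*=f^*(x_i)$ and $\ell_i(t)=V(w_it)$. Put

$$\xi_i=-\ell_i'(f_i^*),\qquad a_i=E[\ell_i''(f_i^*)\,|\,x_i],\qquad \zeta_i=\ell_i''(f_i^*)-a_i.$$

Given $x_1,\dots,x_m$, the pairs $(\xi_i,\zeta_i)$ are independent and centered. For $\xi_i$, this holds because $f_i^*$ minimizes the conditional risk. Also $|\xi_i|\le C$, $|\zeta_i|\le CL$ and $c\le a_i\le C$. Define

$$T=\Big(\frac1m\sum_ia_i\Phi_i\Phi_i^\top+2\lambda I\Big)^{-1},\qquad u=\frac1m\sum_j\xi_jT\Phi_j,$$

and let $g_z=F_u$ and $h_z=F_{\theta_z-u}$. Thus $g_z(x)=\sum_jG_j(x)\xi_j$, where $G_j(x)=\langle\Phi(x),T\Phi_j\rangle/m$.

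Let $\hat\Sigma=E_m\Phi\Phi^\top$ and $\nu(x)=\langle\Phi(x),T\Phi(x)\rangle/m$. Since $\hat\Sigma\preceq CT^{-1}$ and $T\preceq I/\lambda$,

$$\sum_jG_j(x)^2=\frac1m\langle T\Phi(x),\hat\Sigma T\Phi(x)\rangle\le C\nu(x),\qquad \tau\nu(x)\le\varepsilon.\tag{13}$$

Lemma 2.2, applied conditionally, gives (10). ∎

**Proof of (11).** Put $g_i=g_z(x_i)$, $\nu_i=\nu(x_i)=G_i(x_i)$, and

$$\bar\nu=\frac\tau m\sum_i\nu_i,\qquad \Xi=\frac1m\sum_{i\ne j}\zeta_i\xi_jG_j(x_i)\Phi_i.$$

The condition on $\lambda m$ lets us assume that $\varepsilon$ is below any fixed positive constant.

*Step 1: the random terms.* The map $A\mapsto\mathrm{tr}\,A(A+\lambda I)^{-1}$ is concave on positive semi-definite matrices, with gradient $\lambda(A+\lambda I)^{-2}$. Its tangent at $\Sigma$ gives

$$\mathrm{tr}\,\hat\Sigma(\hat\Sigma+\lambda I)^{-1}\le\mathcal N(\lambda)+E_m\langle\Phi,(\Sigma+\lambda I)^{-1}\Phi\rangle.$$

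By Lemma 2.1, the right side is at most $3\mathcal N(\lambda)+\varepsilon$ with confidence $1-e^{-\tau}$. Since $\sum_i\nu_i=\mathrm{tr}(T\hat\Sigma)$ and $T\preceq C(\hat\Sigma+\lambda I)^{-1}$, we then have $\bar\nu\le C\omega$.

Now condition on $x_1,\dots,x_m$. Lemma 2.2, (13) and $\lambda T^2\preceq T$ give

$$\|g_i\|_{L^{4\tau}}^2\le C\tau\nu_i\le C\varepsilon,\qquad \lambda\|u\|_{L^\tau}^2\le C\bar\nu,\qquad \lambda^{-1}\|\Xi\|_{L^\tau}^2\le CL^2\varepsilon\bar\nu.$$

A random variable exceeds $e$ times its $L^\tau$ norm with probability at most $e^{-\tau}$. We use Minkowski's inequality for the sums over $i$. With total confidence $1-5e^{-\tau}$, we obtain

$$E_mg_z^2+\lambda\|u\|^2\le C\omega,\qquad E_m|g_z|^{2+2\gamma}\le C\varepsilon^\gamma\omega,\qquad \frac{\|\Xi\|^2}\lambda\le CL^2\varepsilon\omega.\tag{14}$$

Let $\varrho_1\le\varrho$ be a small constant, chosen below. By the conditional tail bound and the condition on $\lambda m$,

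$$Prob\{\max_i|g_i|>\varrho_1\}\le2m\,e^{-c\varrho_1^2\lambda m/k^2}\le2e^{-\tau}.\tag{15}$$

Finally, let $Y(x,w)=B_{wf^*(x)}\big(w(f_\lambda(x)-f^*(x))\big)$. Its linear part has mean zero, so $EY=\mathcal E(f_\lambda)-\mathcal E(f^*)\le D$. Since $M\ge V(0)+|V'(0)||f_\lambda|$, we have $0\le Y\le CM$. Hence, with confidence $1-e^{-\tau}$,

$$E_mY\le2D+C\tau M/m.\tag{16}$$

From now on, assume (14), (16) and $\max_i|g_i|\le\varrho_1$.

*Step 2: a change of variable.* For $v\in R^m$, put $d_i(v)=F_v(x_i)-f_i^*$. Let $t_i=f_i^*+g_i$ and $B^i(d)=B_{w_it_i}(w_id)$. Then

$$\ell_i(F_{u+v}(x_i))=\ell_i(t_i)+\ell_i'(t_i)d_i(v)+B^i(d_i(v)).$$

The definition of $u$ says that $2\lambda u=\frac1m\sum_i(\xi_i-a_ig_i)\Phi_i$. Taylor's formula gives

$$\ell_i'(t_i)+\xi_i-a_ig_i=\zeta_i\sum_{j\ne i}G_j(x_i)\xi_j+R_i,\qquad |R_i|\le CL(|g_i|^{1+\gamma}+\nu_i).$$

Expanding $\lambda\|u+v\|^2$, we therefore obtain the identity

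$$J(u+v)=\text{const}+\frac1m\sum_i\big[B^i(d_i(v))+R_id_i(v)\big]+\langle\Xi,v\rangle+\lambda\|v\|^2,\tag{17}$$

where the constant does not depend on $v$.

If $\varrho_1$ and $\varepsilon$ are small enough, every $|R_i|$ is at most half the constant $c$ of Lemma 2.4. Considering $|d|\le1$ and $|d|>1$ separately, we then get

$$|R_id|\le\tfrac12B^i(d)+CR_i^2\qquad\text{for all }d.$$

Also $|\langle\Xi,v\rangle|\le\frac\lambda2\|v\|^2+\|\Xi\|^2/(2\lambda)$.

The vector $\hat v=\theta_z-u$ minimizes (17). Compare it with $v=\theta_\lambda$. Lemma 2.4 gives $B^i(d_i(\theta_\lambda))\le CY(x_i,w_i)$, so

$$\frac1m\sum_iB^i(d_i(\hat v))+\lambda\|\hat v\|^2\le C\Big(E_mY+\lambda\|\theta_\lambda\|^2+\frac1m\sum_iR_i^2+\frac{\|\Xi\|^2}\lambda\Big).$$

By (13) and (14), $\frac1m\sum_iR_i^2\le CL^2\varepsilon^\gamma\omega$. With (14), (16) and Lemma 2.4, this yields

$$E_m\min\{(h_z-f^*)^2,1\}+\lambda\|\hat v\|^2\le C\Gamma.\tag{18}$$

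*Step 3: from the sample to $\rho_X$.* Take $\phi(t,y)=(t-y)^2/(1+(t-y)^2)$, which is comparable to $\min\{(t-y)^2,1\}$. Apply Lemma 2.3 with $y=f^*(x)$ to the deterministic class $\{F_v:\lambda\|v\|^2\le C\Gamma\}$. For this class we may take $R_m^2=Ck^2\Gamma/(\lambda m)$, so $R_m^2\log^3m\le C\Gamma$. Since $M\ge V(0)>0$, (18) gives the second bound in (11).

The first bound follows in the same way from (14), with $y=0$ and $\omega$ in place of $\Gamma$. The total failure probability is at most $10e^{-\tau}$. ∎

**Proof of (12).** Let $\psi_\theta=V(w\,\pi F_\theta(x))$. We have $V\circ\pi\le V$, and $V\circ\pi$ is Lipschitz. Fix an integer $j\ge0$. Symmetrization, contraction and the bounded differences inequality show that, with confidence $1-e^{-\tau-j}$,

$$\sup_{\lambda\|\theta-\theta_\lambda\|^2\le4^j\varepsilon}(E-E_m)(\psi_\theta-\psi_{\theta_\lambda})\le C2^j\sqrt{1+j}\,\varepsilon\le(4^j/8+C)\varepsilon.$$

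Use the smallest admissible $j$ for each $\theta$. With confidence $1-2e^{-\tau}$, all $\theta$ satisfy

$$(E-E_m)(\psi_\theta-\psi_{\theta_\lambda})\le\tfrac\lambda2\|\theta-\theta_\lambda\|^2+C\varepsilon\le\lambda\|\theta\|^2+\lambda\|\theta_\lambda\|^2+C\varepsilon.$$

Let $Y=V(wf_\lambda)-\psi_{\theta_\lambda}$, so that $0\le Y\le M$ and $EY\le D$. From $J(\theta_z)\le J(\theta_\lambda)$ we get

$$E\psi_{\theta_z}-E\psi_{\theta_\lambda}\le E_mY+2D+C\varepsilon.$$

Lemma 2.1 and $E\psi_{\theta_\lambda}-\mathcal E(f^*)\le D$ give (12). ∎

## 3 The Approximation Error

We estimate the $K$-functional first under the integral condition of [12], and then for the problems used in the lower bounds. The first estimate adapts [12, Lemma 3.1].

**Theorem 3.1.** *Let $V$ be $(b,\gamma)$-regular, $|f^*|\le b$, and*

$$f^*=\int K(\cdot,y)\varphi(y)d\rho_X(y),\qquad\varphi\in L^2(\rho_X).\tag{19}$$

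*Then there is $\overline Y$ such that $D(\lambda)\le C(\lambda+1/m)$, where $C$ also depends on $k$ and $\|\varphi\|_2$.*

**Proof.** Draw the $y_j$ independently from $\rho_X$, and put $\alpha_j=\varphi(y_j)/m$. The quantity $m\|f_\alpha-f^*\|_2^2+m\|\alpha\|^2$ has mean at most $(k^2+1)\|\varphi\|_2^2$, so some $\overline Y$ meets this bound. Then $|f_\alpha|\le C$. For bounded $d$ and $|t|\le b$ we have $B_t(d)\le Cd^2$. Hence $\mathcal E(f_\alpha)-\mathcal E(f^*)\le C/m$. ∎

The next lemma lets us describe a problem by a linear model.

**Lemma 3.1.** *Let $X_0$ be finite, $d<m$, and let $\phi:X_0\to R^d$ satisfy $\|\phi\|_1\le6$. There is a symmetric kernel with $|K|\le9$ on the disjoint union $X=X_0\cup\overline Y$ with the following property. If $\rho_X(X_0)=1$, then $f_z$, $D$ and $\mathcal N$ are those of the model $F(x)=\langle\theta,\phi(x)\rangle$ with penalty $\lambda\|\theta\|^2$.*

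**Proof.** The $d\times m$ matrix $O_{lj}=\sqrt2\cos(\pi l(j-\frac12)/m)$ satisfies $OO^\top=mI$. For $x\in X_0$, put $K(x,y_j)=K(y_j,x)=(O^\top\phi(x))_j$. Put $K=0$ elsewhere. On $X_0$, the vector $\Phi=m^{-1/2}O^\top\phi$ is an isometric image of $\phi$. ∎

Let $V$ be as in Theorem 1.3(i), which includes cases (a)–(c). Fix $t_0\in(0,b)$, with $t_0=\frac12$ in cases (b) and (c). For $|t|\le t_0$, say that $x$ has *target* $t$ if

$$\rho(1|x)=\frac{V'(-t)}{V'(t)+V'(-t)}.$$

Then $f^*(x)=t$ and $f_\rho(x)\asymp t$. Here $\asymp$ means equality up to a factor in $[c,C]$.

Given $s\in[s(0),1)$, put

$$\lambda_*=m^{-s},\qquad n=m\lambda_*,\qquad \eta=\lambda_*^{\beta/(q+2)}.$$

Then

$$m\eta^{q+2}\ge n\to\infty,\qquad n\eta^2=m^{1-s/\bar s}.\tag{20}$$

Each of the following problems has a point $x^0$ with target $t_0$ and $F(x^0)=\theta_0$. This point carries all the mass not assigned below, which is at least $\frac12$.

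**Problem I** ($s=s^*$). There are $N=\lceil m\lambda_*^\beta\rceil$ points $x^j$, each of mass $\eta^q/(2N)$ and with target $\eta$ or $-\eta$. We set $F(x^j)=\sigma\theta_j$, where $\sigma^2=n\eta^2\le1$.

**Problem II** ($s=s(\gamma)<\bar s$). There is a point $x^\dagger$ of mass $\eta^q/2$ with target $-\eta$. We set $F(x^\dagger)=\eta\theta_0+\sigma\theta_\dagger$, where $\sigma^2=c_3\lambda_*\eta^{-q}\le1$ and $0<c_3\le1$ is a constant.

**Problem III** ($s=s(\gamma)<\bar s$). There are $N=\lfloor\lambda_*^{-p}/8\rfloor$ points $x^j$, each of mass $\lambda_*$ and with target $t_0$. There is also a point $x^\dagger$ of mass $c_1\eta^q$ with target $\eta$, where $0<c_1\le\frac14$. For parameters $|\kappa|\le1$ and $0<\sigma\le1$, we set

$$F(x^j)=\theta_0+\kappa\theta_\dagger+\sigma\theta_j,\qquad F(x^\dagger)=\eta\theta_0/t_0-\theta_\dagger.$$

In case (c) only, each $x^j$ with $j\ge1$ also has a twin $\tilde x^j$ of mass $\lambda_*$. Its label is always $1$, and $F(\tilde x^j)=2F(x^j)$.

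**Theorem 3.2.** *For large $m$, Problems I–III belong to $\mathcal P_m$, provided that $c_*$ is large enough. The required $c_*$ depends on $c_3$, but not on $m$ or the parameters $\kappa,\sigma$ of Problem III.*

**Proof.** Lemma 3.1 applies. Outside a set of mass at most $\eta^q$ we have $|f_\rho|\ge c$, and on that set $|f_\rho|\ge c\eta$. This gives (4).

In Problem II, $\mathcal N\le2$. In the other two, $N\le2\lambda_*^{-p}$, and the block of $\Sigma$ belonging to $\theta_1,\dots,\theta_N$ is diagonal with entries at most $5\lambda_*$. By eigenvalue interlacing,

$$\mathcal N(\lambda)\le2+N\min\{1,5\lambda_*/\lambda\}\le C\lambda^{-p}.$$

To bound $D$, take $\theta_0=t_0$. In Problem III, setting the other coordinates to zero represents $f^*$, so $D(\lambda)\le\lambda$. In Problems I and II, the same choice has excess risk at most $C\eta^{q+2}=C\lambda_*^\beta$. Alternatively, we can represent $f^*$ exactly, with the other coordinates having squared norm at most $C\lambda_*^{\beta-1}$. Hence

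$$D(\lambda)\le\lambda+C\lambda_*^\beta\min\{1,\lambda/\lambda_*\}\le C\lambda^\beta.\qquad∎$$

## 4 Proof of the Results

**Proof of Theorem 1.1.** Let $\mathcal C_x(t)=E[V(wt)|x]$. Then $\mathcal C_x(0)=V(0)$ and $\mathcal C_x'(0)=V'(0)f_\rho(x)$.

(i) Since $V''(0)$ exists, $V(t)\le V(0)+V'(0)t+Ct^2$ on $[-1,1]$. So $\min\mathcal C_x\le V(0)-cf_\rho(x)^2$. If $tf_\rho(x)\le0$, convexity gives $\mathcal C_x(t)\ge V(0)$. Thus $Q(f_z)\le C(\mathcal E(\pi f_z)-\mathcal E(f^*))$, and (6) follows from (9) and (12).

(ii) We have $\mathcal C_x'(f^*(x))=0$ and $\mathcal C_x''\asymp1$ on $[-b,b]$. Therefore $f^*\asymp f_\rho$. On $X_{f_z}$, it follows that $|g_z|+|h_z-f^*|\ge|f^*|\ge2c_0|f_\rho|$ for a constant $c_0>0$. By (11),

$$Q(f_z)\le C\Gamma+Q_0,\qquad Q_0=\int_{\{|g_z|\ge c_0|f_\rho|\}}f_\rho^2\,d\rho_X\le C\omega.$$

We bound $Q_0$ in a second way. By (10), there is $\varepsilon'=C\varepsilon$ such that

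$$Prob\{|g_z(x)|\ge c_0|f_\rho(x)|\}\le2e^{-2\tau f_\rho(x)^2/\varepsilon'}.$$

The set $\{f_\rho^2\le\varepsilon'\}$ contributes at most $e\Psi(\varepsilon')$ to $Q_0$. Since $2\tau y\ge\tau+y$ for $y\ge1$, the rest of $Q_0$ has mean at most $2e^{-\tau}\Psi(\varepsilon')$. Markov's inequality gives $Q_0\le5\Psi(\varepsilon')$ with confidence $1-e^{-\tau}$.

Now (9) gives (7). In the quadratic case, $L=0$ removes the term $\varepsilon^\gamma\omega$. Finally, (4) on dyadic shells gives

$$\Psi(t)\le c_qt^{1+q/2}\Big(1+\sum_{j\ge0}2^{(j+1)(q+2)}e^{-4^j}\Big).\qquad∎$$

**Proof of Theorem 1.2.** Since $s<1$, the condition on $\lambda m$ holds for large $m$. Under either assumption, $M\le C\lambda^{\beta-1}$, so $M/m\le C\lambda^\beta$. Substituting $\lambda=m^{-s}$ and using (8), we find that

- $\omega\le C\tau\lambda^\beta$ if $s\le s(0)$;
- $\varepsilon^{1+q/2}\le C\tau^{1+q/2}\lambda^\beta$ if $s\le\bar s$;
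- $\varepsilon^\gamma\omega\le C\tau^2\lambda^\beta$ if $s\le s(\gamma)$.

So the bracket in (7) is at most $C\tau^{q+2}\lambda^\beta$. ∎

**Proof of Theorem 1.3(i).** We apply Assouad's method (see [17]) to Problem I. The kernel does not depend on the $N$ signs of the targets. If two sign vectors differ in one place, the two laws of $z$ have Kullback divergence at most $Cm\eta^{q+2}/N\le C$. By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $\frac12e^{-C}$.

Let $\chi$ be the fraction of the points $x^1,\dots,x^N$ that the algorithm misclassifies. Averaging over the signs, we find a sign vector with $E\chi\ge c$. Since $\chi\le1$, we have $\chi\ge c/2$ with probability at least $c/2$. The excess error is at least $c\chi\eta^{q+1}$, and $\eta^{q+1}=\Delta_m(s^*)$. ∎

For part (ii) we need a lemma on Problem III. It shows that the noise at the points $x^j$ shifts their common coordinate in a fixed direction. In case (a), this shift is a penalized form of the classical second order bias of likelihood estimators (see [6]).

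For each $j$, let $o$ index the outcomes $(x^j,1)$, $(x^j,-1)$ and, in case (c), $(\tilde x^j,1)$. Write their probabilities as $\lambda_*p_o$. As functions of $t=F(x^j)$, their losses $\ell_o(t)$ are $V(t)$, $V(-t)$ and $V(2t)$. Let $nP_{jo}$ be their counts in the sample. For $\mu>0$, define

$$H_j=\sum_oP_{jo}\ell_o,\qquad J_1(t)=\frac1N\sum_{j=1}^N\min_U\Big[H_j(t+U)+\frac\mu2U^2\Big].$$

Put $\vartheta=n^{-(1+\gamma)/2}$. Since $s=s(\gamma)$,

$$N\lambda_*\vartheta^2\asymp\lambda_*^\beta,\qquad Nn\vartheta^2\asymp m\lambda_*^\beta\to\infty.\tag{21}$$

**Lemma 4.1.** *In cases (a)–(c), we can choose $t_0$, $\mu\in\{2,3\}$, a sign $\iota$ and $c_2>0$ so that the following holds with probability tending to $1$. On a fixed neighbourhood of $t_0$, the difference quotients of $J_1'$ lie in $[c,C]$, and the minimizer $\hat t_1$ of $J_1$ satisfies*

$$c_2\vartheta\le\iota(\hat t_1-t_0)\le C\vartheta.$$

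**Proof.** A bar denotes an average over $j$. Since $n$ is a positive power of $m$, Bernstein's inequality gives $\max_{j,o}|P_{jo}-p_o|\le n^{-1/4}$ with probability tending to $1$. We work on this event.

Near $t_0$, the difference quotients of each $H_j'$ lie in $[c,C]$. Since $\sum_op_o\ell_o'(t_0)=0$, the minimizer of $H_j$ is $t_0+o(1)$, uniformly in $j$. The optimal point $y=t+U$ in the definition of $J_1$ lies between $t$ and that minimizer, and solves $t=y+H_j'(y)/\mu$. The derivative of the $j$th summand of $J_1$ is $H_j'(y)$. This proves the claim on difference quotients.

Let $U_j$ be the optimal $U$ at $t=t_0$. Then $J_1'(t_0)=-\mu\overline U$, so $\hat t_1-t_0\asymp\overline U$. It remains to estimate $\overline U$. Using right second derivatives, put

$$a=\sum_op_o\ell_o''(t_0),\qquad A=a+\mu,\qquad S_j=H_j'(t_0),\qquad T_j=H_j''(t_0)-a.$$

We have

$$H_j'(t_0+U_j)+\mu U_j=0,\qquad U_j\asymp-S_j.\tag{22}$$

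The average $\overline S$ is centered with variance $O(1/(Nn))$. By (21), $\overline S=o_P(\vartheta)$.

Both $\sqrt nS_j$ and $\sqrt nT_j$ are linear functions of $Z_j=\sqrt n(P_{jo}-p_o)_o$. By the central limit theorem, $(Z_1,Z_2)$ tends in law to two independent copies of a centered Gaussian vector $Z_\infty$ with covariance $\mathrm{diag}(p_o)$. All its moments stay bounded, by Bernstein's inequality. So, for continuous $\psi$ of polynomial growth, $\mathrm{Cov}(\psi(Z_1),\psi(Z_2))\to0$. The $Z_j$ are exchangeable and $N\to\infty$, so Chebyshev's inequality gives

$$\overline{\psi(Z)}\to E\psi(Z_\infty)\quad\text{in probability}.\tag{23}$$

*Case (a).* Here $\vartheta=1/n$. With all derivatives taken at $t_0$, put

$$A_1=\sum_op_o(\ell_o')^2>0,\qquad A_2=\sum_op_o\ell_o'\ell_o'',\qquad A_3=\sum_op_o\ell_o'''.$$

Expanding (22) gives, uniformly in $j$,

$$0=S_j+AU_j+T_jU_j+\tfrac12(A_3+o(1))U_j^2,\qquad U_j=-(1+o(1))S_j/A.$$

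Average over $j$ and use (23). In probability,

$$n\overline U\to\frac{2AA_2-A_1A_3}{2A^3}.$$

If $(A_2,A_3)\ne(0,0)$, this limit is nonzero for $\mu=2$ or $\mu=3$, and we let $\iota$ be its sign.

Such a $t_0$ exists. Indeed, $p_+V'(t_0)=p_-V'(-t_0)$ gives

$$A_2=p_+V'(t_0)\big(V''(t_0)-V''(-t_0)\big).$$

If $A_2=0$ for all $t_0\in(0,b)$, then $V''$ is even, and so $A_3=V'''(t_0)$. This cannot vanish for all $t_0$, because $V''$ is not constant.

*Cases (b) and (c).* Here

$$\ell_o'(t_0+U)=\ell_o'(t_0)+\ell_o''(t_0)U-d_o(-U)_+^{1+\gamma}+O(U^2),$$

where one $d_o$ is positive and the others are zero. By (22) and (23),

$$A\overline U=-\overline S+O_P(1/n)+\frac1N\sum_{j,o}d_oP_{jo}(-U_j)_+^{1+\gamma}.$$

The last term is comparable to $\overline{S_+^{1+\gamma}}$. By (23), $\overline{S_+^{1+\gamma}}/\vartheta$ tends in probability to a positive constant. Since $\gamma<1$, the other terms are $o_P(\vartheta)$. The claim holds with $\iota=1$. ∎

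**Proof of Theorem 1.3(ii).** If $s(\gamma)\ge s^*$, part (i) applies. Otherwise $s=s(\gamma)<\bar s$, and we use Problems II and III. It suffices to show that $x^\dagger$ is misclassified with probability tending to $1$, uniformly in $\lambda$. That error costs at least $c\eta^{q+1}=c\Delta_m(s)$.

Let $J_0(t)=\frac1m\sum_{x_i=x^0}V(w_it)$, and define $J_\dagger$ in the same way for $x^\dagger$. Fix $b'\in(t_0,b)$. By Chebyshev's inequality, (20) and (21), the following hold with probability tending to $1$:

- $J_0''\asymp1$ on $[-b',b']$, and the minimizer of $J_0$ is $\hat t_0=t_0+o(\vartheta)$;
- $x^\dagger$ occurs $(1+o(1))m\rho_X(x^\dagger)$ times, and its label frequencies are within $o(\eta)$ of their probabilities.

The minimizer of $J_\dagger$ is then $O(\eta)$, so

$$J_\dagger(t)-\min J_\dagger\le C\rho_X(x^\dagger)(t^2+\eta^2),\qquad|t|\le t_0.\tag{24}$$

In the two cases below, $c$ and $C$ do not depend on $c_1$, $c_3$ or $\lambda$.

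*The case $\lambda\le c_1\lambda_*$.* Use Problem III with

$$\sigma^2=\frac{2\lambda}{\mu\lambda_*}\le1,\qquad \kappa=\frac{\iota c_2\vartheta}{4\eta}.$$

By (20), $\kappa\to0$. After minimizing over $\theta_1,\dots,\theta_N$, the objective becomes

$$N\lambda_*J_1(\theta_0+\kappa\theta_\dagger)+J_0(\theta_0)+J_\dagger(\eta\theta_0/t_0-\theta_\dagger)+\lambda(\theta_0^2+\theta_\dagger^2).$$

Consider the trial point $\theta_0=\hat t_0$, $\theta_\dagger=(\hat t_1-\hat t_0)/\kappa$. It minimizes the first two terms, and $\theta_\dagger=O(\eta)$ by Lemma 4.1. By (24) and (21), the last two terms exceed their minima there by at most

$$Cc_1\lambda_*^\beta\le Cc_1N\lambda_*\vartheta^2.$$

Since $N\lambda_*\le1$, at the true minimizer both $J_1$ and $J_0$ are within $Cc_1\vartheta^2$ of their minima. They are convex, and strongly convex near $t_0$. Hence

$$|\theta_0-\hat t_0|+|\theta_0+\kappa\theta_\dagger-\hat t_1|\le C\sqrt{c_1}\,\vartheta.$$

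Fix $c_1$ small enough. Lemma 4.1 then gives $\iota\kappa\theta_\dagger\ge c_2\vartheta/2$, that is, $\theta_\dagger\ge2\eta$. So $f_z(x^\dagger)\le(1+o(1))\eta-2\eta<0$, while the target is positive.

*The case $c_1\lambda_*<\lambda\le1$.* Use Problem II. Since $J_0'(0)\le-c$ and $J_0''+2\lambda\le C$ on $[0,b']$, the minimizer $\tilde t$ of $J_0(t)+\lambda t^2$ lies in $[c,\hat t_0]$. Compare the true minimizer with the point $(\tilde t,0)$. By (24),

$$\theta_0=\tilde t+o(1),\qquad \lambda\theta_\dagger^2\le C\eta^{q+2}.$$

Thus $(\sigma\theta_\dagger)^2\le C(c_3/c_1)\eta^2$. For $c_3$ small enough, $f_z(x^\dagger)=\eta\theta_0+\sigma\theta_\dagger>0$, while the target is negative.

With $c_1$ and $c_3$ now fixed, Theorem 3.2 places both problems in $\mathcal P_m$. ∎

**Corollary 4.1.** *Assume (4) and the conditions of Theorem 3.1. There are choices of $\overline Y$ and $\lambda$ for which, at any fixed confidence level,*

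$$\Re(sgn(f_z))-\Re(f_c)=O\Big(m^{-\min\left\{\frac{q+1}{q+4},\ \frac{(1+\gamma)(q+1)}{(2+\gamma)(q+2)}\right\}}\Big).$$

*For the least square loss the rate is $O(m^{-(q+1)/(q+4)})$.*

**Proof.** Theorem 3.1 gives $D(\lambda)\le C\lambda$ for $\lambda\ge1/m$. The proof of Theorem 1.2 uses (8) only at $\lambda=m^{-s}$, so it applies with $\beta=p=1$. ∎

Under the same condition (19), the least square bound of [12, Corollary 4.2] gives $O(m^{-1/6})$.

**Corollary 4.2.** *Let $p=b=1$, and let $V\in C^3$ satisfy the conditions of Theorem 1.2 with $\gamma=1$. If $q\le2$, algorithm (1) attains the minimax rate on $\mathcal P_m$ for a suitable $\lambda=\lambda(m)$. If $q>2$, it does so for the least square loss, and it cannot do so unless $V$ is a multiple of $(1-t)^2$ on $[-1,1]$.*

**Proof.** For $p=1$ we have $s^*=\bar s$, and $\bar s\le s(1)$ exactly when $q\le2$. If $V''$ is constant on $(-1,1)$, then $V(1)=V'(1)=0$ makes $V$ a multiple of $(1-t)^2$ there. The claims follow from Theorems 1.2 and 1.3. ∎
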